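\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Real}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{\bf Posterior Sampling Is Order-Optimal in\\ Kernelized Markov Decision Processes}
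\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that unmodified Posterior Sampling for Reinforcement Learning (PSRL) has Bayes regret $\tilde O(\sqrt{\gamma_TT})$ in episodic kernelized Markov decision processes, for every bounded kernel and every prior over models of bounded norm. Here $\gamma_T$ is the maximum information gain, and the notation hides a polynomial in the episode length and logarithms of $T$ and of a covering number of the domain. Earlier bounds for such priors were at least linear in $\gamma_T$. The result holds when the mean dynamics lie in a Reproducing Kernel Hilbert Space (RKHS) and the noise is regular. It also holds when the transition operator takes values in an RKHS, and there it is optimal jointly in the episode length, the number of episodes and the information gain. For Sobolev kernels, whose minimax exponent is smaller still, PSRL attains that exponent under every prior.
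\end{abstract}

\section{INTRODUCTION}

An agent that learns to control an unknown Markov decision process (MDP) while acting in it pays for each experiment with lost reward. Its total loss against an optimal policy is its \emph{regret}. When states and actions are continuous, regret can be sublinear only if experience at one point carries over to others. Reproducing kernels are the standard nonparametric way to express this.

Chowdhury and Gopalan \cite{cg19b,cg19a} analyzed an optimistic algorithm and PSRL for MDPs whose mean rewards and mean transitions lie in an RKHS. Their bounds after $T$ steps have order $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain \cite{srinivas}. In kernel bandits the right order is $\sqrt{\gamma_TT}$ \cite{valko,scarlett}. The difference can decide whether a bound shows any learning at all: for a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, the first rate is sublinear only if $d<2\nu$, and the second always is. The same gap, for kernelized transition laws, is the subject of an open problem of Vakili \cite{vakili24}.

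The extra factor comes from confidence intervals that must hold for adaptively collected data, and such intervals cannot be narrowed in general \cite{lattimore}. The usual remedies redesign the algorithm so that it splits or discards data, specialize the kernel, or assume a Gaussian process prior.

We show that PSRL needs none of these remedies. We prove three results, each for an arbitrary prior. Theorem~\ref{thm:mean} replaces $\gamma_T\sqrt T$ by $\sqrt{\gamma_TT}$ in the model of \cite{cg19b,cg19a}, under a condition on the transition noise that Gaussian noise satisfies. Theorem~\ref{thm:op} gives Bayes regret $\tilde O(H^2\sqrt{\gamma_\tau\tau})$ over $\tau$ episodes of length $H$ in the model of Yang et al.\ \cite{yang}, which contains Vakili's. Proposition~\ref{prop:lower} gives a matching lower bound. These results allow any kernel and take the initial states to be identically distributed. Theorem~\ref{thm:sob}, in the Appendix, treats Sobolev kernels with adaptively chosen initial states. It shows that PSRL attains the minimax exponent that Hu and Simchi-Levi \cite{hu} obtained with a purpose-built algorithm.

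The general bounds rest on two observations. First, importance weighting with the \emph{posterior predictive} covariance of the features gives confidence intervals with a logarithmic multiplier, even though the true state distribution is unknown. These intervals are useless for an algorithm that keeps moving to new places. Second, PSRL cannot keep moving, because the posterior probability that an action is optimal is a martingale. The weights appear only in the proof.

\section{RELATED WORK}

PSRL is due to Strens \cite{strens}. Its analysis through confidence sets was developed in \cite{rvr14,orv13,ovr14}, and gives order $\gamma_T\sqrt T$ for priors on an RKHS ball \cite{cg19b,cg19a}. Kakade et al.\ \cite{kakade} obtain the same order by optimism under Gaussian noise. Flynn et al.\ \cite{flynn} prove a bound of order $\sqrt{\gamma_TT}$ for PSRL with a Gaussian process prior, where the posterior is explicit. For arbitrary priors, Goo and Hong \cite{goo} show that PSRL is minimax optimal to leading order in tabular and linear mixture MDPs. In linear bandits with finitely many actions, the information ratio gives square-root dependence on the dimension for any prior \cite{rvr16}. Its contextual version \cite{neu} already pays for the entropy of the whole parameter.

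For kernelized transition operators, the bound of \cite{yang} is at least linear in the information gain and also contains the metric entropy of a class of value functions. Hu and Simchi-Levi \cite{hu} settle the Sobolev case of Vakili's problem by local polynomial approximation, a tool that general kernels do not offer. Our Appendix borrows their use of local polynomials with a shared norm budget, and their separate treatment of the first period.

Several other ingredients are also known. Our weights are those of adversarial linear bandits \cite{dani}, regularized as in \cite{camilleri} and rescaled to stabilize their variance in the spirit of \cite{hadad}. We amplify confidence by the median-of-means principle \cite{lugosi}. The drift constant defined below is an algorithm-dependent relative of coverability \cite{xie}. Further credits accompany the lemmas.

\section{PROBLEM STATEMENT}

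An MDP $M$ has state space $\cS$, action space $\cA$ and episode length $H$. Put $\cZ=\cS\times\cA$. At period $h$, a pair $z\in\cZ$ produces a random reward with mean $\overline R_{M,h}(z)$ and a next state with law $P_{M,h}(z)$. We write $P_{M,h}V(z)$ for the mean of $V$ under this law. The value of a policy $\pi:\cS\times[H]\to\cA$ is
\[
V^M_{\pi,h}(s)=\E_{M,\pi}\Big[\sum_{j=h}^H\overline R_{M,j}(s_j,a_j)\,\Big|\,s_h=s\Big].
\]
We fix an optimal policy $\pi_M$ for each $M$, with ties broken in any way, and write $V^M_h=V^M_{\pi_M,h}$ and $V^M_{H+1}=0$. All spaces are standard Borel, all Hilbert spaces are separable, and all maps, including $(M,s)\mapsto\pi_M(s,h)$, are measurable.

The unknown MDP $M_\star$ is drawn from a prior $\Phi$ on a class of MDPs. The agent plays $\tau\ge3$ episodes, or $T=\tau H$ steps. In episode $l$ it follows a policy $\pi_l$, visits the pairs $z_{l,h}=(s_{l,h},a_{l,h})$, and observes the rewards $r_{l,h}$ and next states $s_{l,h+1}$. Outside the Appendix, the initial states are independent draws from one fixed law, which may be a point mass. Let $\cF_l$ be generated by the observations of the first $l$ episodes, and put $\E_l=\E[\,\cdot\mid\cF_{l-1}]$. The regret is
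\[
\cR(T)=\sum_{l=1}^\tau\big[V^{M_\star}_1(s_{l,1})-V^{M_\star}_{\pi_l,1}(s_{l,1})\big],
\]
and the Bayes regret is $\E[\cR(T)]$. The letter $C$ denotes an absolute constant that may change from line to line. Norms of matrices and operators are Hilbert--Schmidt norms.

\section{ASSUMPTIONS}

\subsection{Kernels and Densities}

Functions from $\cZ$ to $\Real^q$ are modeled by a kernel $k$ on $\cZ\times[q]$ that is at most $1$ on the diagonal. Its RKHS is $\cH_k$ and its features are $\phi_i(z)=k((z,i),\cdot)$. We drop the index $i$ when $q=1$. The maximum information gain is
\[
\gamma_t(k;\lambda)=\sup_{x_1,\dots,x_t}\tfrac12\ln\det\big(I+\lambda^{-1}[k(x_i,x_j)]_{i,j}\big).
\]
We fix a finite set $\cY\subset\cZ$ of size $\cN$ and a rounding map $z\mapsto[z]\in\cY$ such that $\norm{\phi_i(z)-\phi_i([z])}_k\le1/\tau$ for each kernel in use. Only $\ln\cN$ enters our bounds. It is $O(d\ln\tau)$ for a H\"older continuous kernel on a bounded subset of $\Real^d$.

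We say that the class has \emph{densities bounded by $\bar p$} if the initial law and all transition laws have densities at most $\bar p$ with respect to one probability measure $\mu$ on $\cS$. Including the initial law is harmless, since averaging it into $\mu$ at most doubles $\bar p$. For finite $\cS$ one can always take $\bar p=|\cS|$.

\subsection{Kernelized Mean Dynamics}

\begin{assumption}\label{as:mean}
The state space is a subset of $\Real^m$ and the models do not depend on $h$. For every $M$, the mean reward and the mean next state $\overline P_M:\cZ\to\Real^m$ satisfy $\norm{\overline R_M}_{k_R}\le B_R$ and $\norm{\overline P_M}_{k_P}\le B_P$. Rewards have variance at most $\sigma_R^2$, and next states have covariance at most $\sigma_P^2I$. Moreover, one of the following holds for all $M,M',z,h$.
\begin{enumerate}
\item[(i)] $\mathrm{TV}(P_M(z),P_{M'}(z))\le\kappa\norm{\overline P_M(z)-\overline P_{M'}(z)}$. In this case put $L=2B_RH\kappa$ and $D=1$.
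\item[(ii)] $|(P_M-P_{M'})V^M_{h+1}(z)|\le L\norm{\overline P_M(z)-\overline P_{M'}(z)}$, and densities are bounded by $\bar p$. In this case put $D=\bar p$.
\end{enumerate}
\end{assumption}

Condition (i) holds for additive noise with a fixed density of bounded variation. For noise with law $N(0,\sigma_P^2I)$ one can take $\kappa=1/(2\sigma_P)$. Condition (ii) combines the Lipschitz condition of \cite{cg19b,ovr14} with a density bound, and it lets the noise law be unknown and depend on $z$. As in \cite{cg19b}, put $\gamma_T(R)=\gamma_T(k_R;H)$ and $\gamma_{mT}(P)=\gamma_{mT}(k_P;mH)$.

\subsection{Kernelized Transition Operators}

\begin{assumption}\label{as:op}
Rewards lie in $[0,1]$ and densities are bounded by $\bar p$. There are a kernel $k$ on $\cZ$, fixed functions $r^0_h$ and a number $u$ such that, for all $M$, $h$ and bounded $V:\cS\to\Real$,
\[
\norm{\overline R_{M,h}-r^0_h}_k\le u,\qquad \norm{P_{M,h}V}_k\le u\norm V_\infty .
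\]
\end{assumption}

Taking $V=1$ shows that $u\ge1$. With $r^0_h=0$ this is the assumption of \cite{yang} up to constants, together with a density bound that will enter only through its logarithm. Vakili \cite{vakili24} assumes known rewards and transition densities with $\norm{p_{M,h}(s'\mid\cdot)}_k\le u$ for all $s'$. For densities with respect to a probability measure, this implies Assumption~\ref{as:op} with $\bar p=2u$. Put $\gamma_\tau=\gamma_\tau(k;1)$.

\section{ALGORITHM}

\subsection{Posterior Sampling}

Algorithm~\ref{alg} is the usual PSRL. It takes neither the kernel, nor the norm bounds, nor $\tau$ as input.

\begin{algorithm}[h]
\caption{PSRL}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} prior $\Phi$.
\FOR{$l=1,2,\dots$}
\STATE Draw $M_l$, with fresh randomness, from the law $\Phi_l$ of $M_\star$ given $\cF_{l-1}$.
\STATE Follow $\pi_l=\pi_{M_l}$ for one episode and record the observations.
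\ENDFOR
\end{algorithmic}
\end{algorithm}

Given $\cF_{l-1}$ and $s_{l,1}$, the models $M_l$ and $M_\star$ are independent with law $\Phi_l$. Hence \cite{orv13}
\begin{equation}\label{eq:ps}
\E[g(M_l)]=\E[g(M_\star)]
\end{equation}
for every bounded or nonnegative function $g$ determined by $\cF_{l-1}$ and $s_{l,1}$. Applying \eqref{eq:ps} to the optimal value, and then telescoping the Bellman equation of $M_l$ along the observed trajectory, gives
\begin{align}
\E[\cR(T)]&=\E\sum_l\big[V^{M_l}_{\pi_l,1}(s_{l,1})-V^{M_\star}_{\pi_l,1}(s_{l,1})\big]\label{eq:dec1}\\
&=\E\sum_{l,h}\big[\overline R_{M_l,h}-\overline R_{M_\star,h}+(P_{M_l,h}-P_{M_\star,h})V^{M_l}_{h+1}\big](z_{l,h}).\label{eq:dec2}
\end{align}

\subsection{Pseudo-Counts and Drift}

Both models lead to regression problems of the following form. We are given a set $\mathcal I\subset[H]$ of $H_0$ periods, a kernel $k$ on $\cZ\times[q]$ and an index set $\cV$. For each $v\in\cV$ there is a response $X_{l,h}(v)\in\Real^q$, which is a fixed function of $(z_{l,h},r_{l,h},s_{l,h+1})$. Each model $M$ supplies a function $f_{M,v}$ with $\norm{f_{M,v}}_k\le B$, and has residuals
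\[
\xi^M_{l,h}(v)=X_{l,h}(v)-f_{M,v}(z_{l,h}),\qquad h\in\mathcal I .
\]
The problem has \emph{noise level} $\sigma$ if the following holds. Fix $l_0$ and $w>0$. Let $W_{l,h}$, for $l_0\le l\le\tau$ and $h\in\mathcal I$, be $q\times q$ matrices with $\sum\norm{W_{l,h}}^2\le w$, each determined by the observations up to and including $z_{l,h}$. Then
\begin{equation}\label{eq:noise}
\Prob\Big(\sup_v\Big\lVert\sum_{l,h}W_{l,h}\,\xi^{M_\star}_{l,h}(v)\Big\rVert>8\sigma\sqrt w\ \Big|\ M_\star,\cF_{l_0-1}\Big)\le2^{-6}.
\end{equation}
If $\cV$ is a single point and the true residuals are conditionally centered with covariance at most $\sigma^2I$, this is Chebyshev's inequality. Put
\[
\beta=B\sqrt q+\sigma/\sqrt{H_0},\qquad \gamma=\gamma_{qH_0\tau}(k;qH_0).
\]

Let $F(z):\cH_k\to\Real^q$ be evaluation at $z$, so that $\norm{F(z)}^2\le q$. Define
\[
\Sigma_l=\frac1{qH_0}\sum_{h\in\mathcal I}\E_l\big[F(z_{l,h})^*F(z_{l,h})\big],\qquad A_l=\Sigma_l+\frac1\tau I,\qquad \omega_l(z)=\frac1q\norm{F(z)A_l^{-1/2}}^2 .
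\]
The expectation averages over both $M_l$ and $M_\star$, so these objects are functions of the history alone. The \emph{pseudo-count} of $y\in\cY$ is
\[
N_l(y)=\sum_{t\le l}c_t(y),\qquad c_t(y)=\frac1{1+\omega_t(y)}\in(0,1].
\]

Finally, events $\cE_{l,h}$ have \emph{drift at most} $D$ if, for each $h\in\mathcal I$,
\begin{equation}\label{eq:drift}
\E\sum_{l=1}^\tau\one_{\cE_{l,h}}\,G_l([z_{l,h}])\le D
\end{equation}
whenever the functions $G_l:\cY\to[0,1]$ are $\cF_{l-1}$-measurable and $\sum_lG_l(y)\le1$ for every $y$. A learner that always samples from the same distribution has drift $1$. One that predictably visits a new point in every episode has drift $\tau$.

\section{ANALYSIS OF PSRL UNDER KERNELIZED MEAN DYNAMICS}

\subsection{Estimation Error of Posterior Samples}

The three lemmas of this subsection apply to any regression problem as above. The first is a standard comparison of effective dimension with information gain.

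\begin{lemma}\label{lem:dim}
For every $l$, $\ \sum_{h\in\mathcal I}\E_l[\omega_l(z_{l,h})]=H_0\tr(\Sigma_lA_l^{-1})\le4H_0\gamma$.
\end{lemma}

\begin{proof}
The equality follows from the definitions. Fix the history. Then $\Sigma_l$ is the second moment operator of a random feature. Let $\varphi_1,\dots,\varphi_t$ be $t=qH_0\tau$ independent copies of that feature, and put $S_j=qH_0I+\sum_{i<j}\varphi_i\otimes\varphi_i$. Since $x\le2\ln(1+x)$ on $[0,1]$, the determinant identity for rank-one updates gives $\sum_j\langle\varphi_j,S_j^{-1}\varphi_j\rangle\le4\gamma$. The map $S\mapsto\langle\varphi,S^{-1}\varphi\rangle$ is convex and decreasing, $S_j$ is independent of $\varphi_j$, and $\E S_j\preceq tA_l$. Each of the $t$ terms therefore has mean at least $\tr(\Sigma_lA_l^{-1})/t$.
\end{proof}

\begin{lemma}\label{lem:conf}
For each $l\le\tau$, with probability at least $1-3/\tau$, for all $y\in\cY$ and $v\in\cV$,
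\[
\norm{f_{M_l,v}(y)-f_{M_\star,v}(y)}\le C\beta\sqrt{\frac{\ln(\tau\cN)}{1+N_{l-1}(y)}} .
\]
\end{lemma}

\begin{proof}
\emph{Weights.} Fix $y$ and suppress it in $c_t$ and $N_t$. Put
\[
W_{t,h}=\frac{c_t}{qH_0}F(y)A_t^{-1}F(z_{t,h})^*,\qquad U_t=\sum_{h\in\mathcal I}W_{t,h}F(z_{t,h}).
\]
Since $\Sigma_t\preceq A_t$ and $c_t\omega_t(y)\le1$,
\begin{equation}\label{eq:var}
\sum_{h}\E_t\norm{W_{t,h}}^2=\frac{c_t^2}{qH_0}\tr\big(F(y)A_t^{-1}\Sigma_tA_t^{-1}F(y)^*\big)\le\frac{c_t}{H_0},\qquad \E_t\norm{U_t}^2\le qc_t .
\end{equation}
The second bound follows from the first by Cauchy--Schwarz. Also $\E_tU_t=c_tF(y)A_t^{-1}\Sigma_t$, and $A_t^{-1}\preceq\tau I$ gives
\begin{equation}\label{eq:bias}
\norm{\E_tU_t-c_tF(y)}=\frac{c_t}\tau\norm{F(y)A_t^{-1}}\le\sqrt{qc_t/\tau}.
\end{equation}

\emph{Blocks.} Let $J=\lceil\log_2(\tau^2\cN)\rceil$ and fix an integer $b\in[2,\tau]$. For $i\in[J]$, block $i$ consists of the episodes $t\le\tau$ with $(i-1)b\le N_{t-1}<ib$. Membership of $t$ is determined by $\cF_{t-1}$. The mass $\sum c_t$ of a block is at most $b+1\le2b$. If $N_{l-1}\ge Jb$, then all $J$ blocks end before episode $l$ and each has mass at least $b-1\ge b/2$. Below, unmarked sums run over the episodes of one block and over $h\in\mathcal I$.

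Put $w=2^8b/H_0$. Call a block \emph{irregular} if
\[
\sum\norm{W_{t,h}}^2>w\qquad\text{or}\qquad\Big\lVert\sum(U_t-\E_tU_t)\Big\rVert^2>2^8qb .
\]
Condition on the history before the block, but not on $M_\star$. By \eqref{eq:var}, orthogonality of martingale differences and Markov's inequality, the block is irregular with probability at most $2^{-6}$.

Say that a block \emph{rejects} $M$ if
\[
\sum\norm{W_{t,h}}^2\le w\qquad\text{and}\qquad\sup_v\Big\lVert\sum W_{t,h}\,\xi^M_{t,h}(v)\Big\rVert>8\sigma\sqrt w .
\]
Now condition on both $M_\star$ and the history before the block. Set the weights to zero outside the block, and from the first moment at which their running sum of squares would exceed $w$. Then \eqref{eq:noise} shows that the block rejects $M_\star$ with probability at most $2^{-6}$.

By successive conditioning, any $j$ specified blocks are all irregular with probability at most $2^{-6j}$. So at least $J/3$ blocks are irregular with probability at most $2^J2^{-2J}=2^{-J}$. The same bound holds for the event that at least $J/3$ blocks reject $M_\star$. After a union bound over $y$ and $b$, each of these two failures has probability at most $1/\tau$.

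Consider the statement that at least $J/3$ blocks reject $M$ for some $y$ and $b$ with $Jb\le N_{l-1}(y)$. Its truth is determined by $M$ and $\cF_{l-1}$. By \eqref{eq:ps}, it holds for $M=M_l$ with probability at most $1/\tau$. Assume from now on that none of the three failures occurs.

\emph{Conclusion.} Let $g=f_{M_l,v}-f_{M_\star,v}$, so that $\norm g_k\le2B$. If $N_{l-1}<2J$, the claim follows from $\norm{g(y)}\le2\beta$. Otherwise take $b=\lfloor N_{l-1}/J\rfloor$. Some block is regular and rejects neither $M_\star$ nor $M_l$. Let $\bar c\ge b/2$ be its mass. Regularity, \eqref{eq:bias} and Cauchy--Schwarz give
\[
\Big\lVert\sum U_t-\bar cF(y)\Big\rVert\le16\sqrt{qb}+\sqrt{2qb}\le18\sqrt{qb}.
\]
On the other hand, $\sum U_tg=\sum W_{t,h}\big(\xi^{M_\star}_{t,h}(v)-\xi^{M_l}_{t,h}(v)\big)$ has norm at most $16\sigma\sqrt w$. Hence $\bar c\norm{g(y)}\le36B\sqrt{qb}+16\sigma\sqrt w\le C\beta\sqrt b$. Since $1+N_{l-1}\le2Jb$, the claim follows.
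\end{proof}

\begin{lemma}\label{lem:main}
If the events $\cE_{l,h}$ have drift at most $D$, where $D\ge1$, then
\[
\E\sum_{l=1}^\tau\sum_{h\in\mathcal I}\one_{\cE_{l,h}}\sup_v\norm{f_{M_l,v}(z_{l,h})-f_{M_\star,v}(z_{l,h})}\le C\beta H_0\sqrt{D\,(1+\gamma)\,\tau\ln(\tau\cN)\ln\tau}.
\]
\end{lemma}

\begin{proof}
Each summand is at most $2\beta$, and rounding $z_{l,h}$ changes it by at most $2\beta/\tau$. Rounding and the exceptional events of Lemma~\ref{lem:conf} thus contribute at most $8\beta H_0$. Write $y_{l,h}=[z_{l,h}]$. By Cauchy--Schwarz,
\[
\E\sum_{l,h}\frac{\one_{\cE_{l,h}}}{\sqrt{1+N_{l-1}(y_{l,h})}}\le\Big(\E\sum_{l,h}\frac1{c_l(y_{l,h})}\Big)^{1/2}\Big(\E\sum_{l,h}\frac{\one_{\cE_{l,h}}\,c_l(y_{l,h})}{1+N_{l-1}(y_{l,h})}\Big)^{1/2}.
\]
We have $\omega_l([z])\le2\omega_l(z)+2/\tau$, so Lemma~\ref{lem:dim} bounds the first expectation on the right by $H_0\tau(2+8\gamma)$. Since $x\le\log_2(1+x)$ on $[0,1]$, every $y$ satisfies
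\[
\sum_l\frac{c_l(y)}{1+N_{l-1}(y)}\le\sum_l\log_2\frac{1+N_l(y)}{1+N_{l-1}(y)}\le\log_2(1+\tau).
\]
The $l$-th term on the left is $\cF_{l-1}$-measurable, so \eqref{eq:drift} bounds the second expectation by $H_0D\log_2(1+\tau)$. Lemma~\ref{lem:conf} completes the proof.
\end{proof}

\subsection{Regret Bound of PSRL}

\begin{theorem}[Bayes regret under kernelized mean dynamics]\label{thm:mean}
Under Assumption~\ref{as:mean}, for every prior, PSRL satisfies
\[
\E[\cR(T)]\le C\sqrt{D\ln(\tau\cN)\ln\tau}\,\Big(C_R\sqrt{H(1+\gamma_T(R))T}+LC_P\sqrt{mH(1+\gamma_{mT}(P))T}\Big),
\]
where $C_R=B_R+\sigma_R/\sqrt H$ and $C_P=B_P+\sigma_P/\sqrt{mH}$.
\end{theorem}

\begin{proof}
We find events with drift at most $D$ such that
\begin{equation}\label{eq:sim}
\E[\cR(T)]\le\E\sum_{l,h}\one_{\cE_{l,h}}\Big(|\overline R_{M_l}(z_{l,h})-\overline R_{M_\star}(z_{l,h})|+L\norm{\overline P_{M_l}(z_{l,h})-\overline P_{M_\star}(z_{l,h})}\Big).
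\end{equation}
The theorem then follows from two applications of Lemma~\ref{lem:main} with $\mathcal I=[H]$ and $\cV$ a single point. One has $q=1$ and responses $r_{l,h}$. The other has $q=m$ and responses $s_{l,h+1}$.

\emph{Case (i).} Alongside episode $l$, generate an unobserved trajectory $(\tilde z_{l,h})_h$ of $\pi_l$ in $M_l$, starting from the same state. While the two trajectories agree, couple their next states maximally. After they separate, let them evolve independently. Let $\cE_{l,h}$ be the event that they agree in periods $1,\dots,h$. On $\cE_{l,h}$, they separate at the next step with conditional probability at most $\kappa\norm{\overline P_{M_l}(z_{l,h})-\overline P_{M_\star}(z_{l,h})}$. Mean rewards are bounded by $B_R$ in absolute value, so a separation costs at most $2B_RH$. Thus \eqref{eq:dec1} gives \eqref{eq:sim}.

Let $d^M_h$ be the law of $[z_h]$ when $\pi_M$ is run in $M$. For $G_l$ as in \eqref{eq:drift}, identity \eqref{eq:ps} gives
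\[
\E\sum_l\one_{\cE_{l,h}}G_l([z_{l,h}])\le\E\sum_lG_l([\tilde z_{l,h}])=\E\sum_l\sum_yd^{M_l}_h(y)G_l(y)=\E\sum_yd^{M_\star}_h(y)\sum_lG_l(y)\le1 .
\]

\emph{Case (ii).} Let every $\cE_{l,h}$ be the sure event. Then \eqref{eq:sim} follows from \eqref{eq:dec2}. Given $M_\star$, $M_l$ and $\cF_{l-1}$, the state $s_{l,h}$ has density at most $\bar p$. Hence, by \eqref{eq:ps},
\[
\E\sum_lG_l([z_{l,h}])\le\bar p\,\E\sum_l\int G_l([s,\pi_{M_l}(s,h)])\,\mu(ds)=\bar p\,\E\int\sum_lG_l([s,\pi_{M_\star}(s,h)])\,\mu(ds)\le\bar p .\qedhere
\]
\end{proof}

\subsection{Interpretation of the Bound}

Theorem~\ref{thm:mean} has the shape of \cite[Theorem 2]{cg19b}. There, $\sigma_R$ and $\sigma_P$ are multiplied by $\sqrt{\gamma_T(R)}$ and $\sqrt{\gamma_{mT}(P)}$, and here those factors are absent. Sub-Gaussian tails have also been relaxed to finite variance. The dependence on $\ln\cN$ cannot be dropped: linear bandits on the $d$-dimensional ball have $\gamma_T=O(d\ln T)$ and regret of order $d\sqrt T$.

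For Mat\'ern kernels on a bounded subset of $\Real^d$, used coordinatewise for the transitions, both information gains are $\tilde O(\tau^{d/(2\nu+d)})$ \cite{vkp}. The exponent of $\tau$ in the regret bound therefore falls from $(2\nu+3d)/(4\nu+2d)$ to $(\nu+d)/(2\nu+d)$. The latter is less than one for all $\nu>0$, and it is the exponent of the lower bound for bandits with $d$-dimensional actions \cite{scarlett}.

Gaussian noise makes the state space unbounded, but the bound localizes. Suppose that, for every model, policy and $h$, the pair $z_h$ lies in a set $\cZ_0$ with probability at least $1-1/\tau$. Apply Lemma~\ref{lem:main} after multiplying features and responses by $\one\{z\in\cZ_0\}$. Steps outside $\cZ_0$ add at most $2H(B_R+LB_P\sqrt m)$ to \eqref{eq:sim}. So the theorem holds with $\cN$ and the information gains computed on $\cZ_0$. For Gaussian noise and a fixed initial state, it suffices to keep that state and the states of norm at most $B_P\sqrt m+\sigma_P(\sqrt m+\sqrt{2\ln\tau})$.

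\section{ANALYSIS OF PSRL UNDER KERNELIZED TRANSITION OPERATORS}

Assumption~\ref{as:op} raises two new difficulties. The regression target $V^{M_l}_{h+1}$ depends on the data. Also, transition laws need not be learnable in total variation, so the coupling above is unavailable. Lemma~\ref{lem:chain} handles the first difficulty, and Lemmas~\ref{lem:factor}--\ref{lem:drift} handle the second. Put $B=uH$ and $\iota=\ln(\tau\cN\bar p)$.

\subsection{Regret Bound of PSRL}

For each $h$ we use the regression problem with $\mathcal I=\{h\}$, $q=1$, $\cV=\{V^M_{h+1}:M\text{ in the class}\}$ and
\begin{equation}\label{eq:reg}
X_{l,h}(V)=r_{l,h}-r^0_h(z_{l,h})+V(s_{l,h+1}),\qquad f_{M,V}=\overline R_{M,h}-r^0_h+P_{M,h}V .
\end{equation}
Since $0\le V\le H-1$, we have $\norm{f_{M,V}}_k\le B$. The next lemma combines chaining with the perceptron covering argument of Zhang \cite{zhang}.

\begin{lemma}\label{lem:chain}
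Let $j_0=\lceil\frac12\log_2\tau\rceil$. There are finite sets $\cG_0,\dots,\cG_{j_0}$ of functions on $[0,1]\times\cS$ with the following properties. First, $\ln|\cG_j|\le C4^j\ln(\tau\cN)$, and members of $\cG_j$ are bounded by $CB2^{-j}$. Second, for every $V\in\cV$, the function $(r,s)\mapsto r+V(s)$ is uniformly within $CB/\sqrt\tau$ of a sum of one member from each $\cG_j$. Consequently, problem \eqref{eq:reg} has noise level $CB\iota^{3/2}$.
\end{lemma}

\begin{proof}
For $h=H$ the decomposition is trivial. Otherwise $V^M_{h+1}(s)=\max_a(r^0_{h+1}+g)(s,a)$ for some $g$ with $\norm g_k\le B$. Let $\epsilon_j=B2^{-j}$ and start from $\hat g=0$. While some $y\in\cY$ has $|g(y)-\hat g(y)|>\epsilon_j$, add $\pm\epsilon_j\phi(y)$ to $\hat g$, using the sign of $g(y)-\hat g(y)$. Each step lowers $\norm{g-\hat g}_k^2$ by at least $\epsilon_j^2$, so there are at most $4^j$ steps. The output takes at most $(2\cN+1)^{4^j}$ values, and $\norm{g-\hat g}_\infty\le\epsilon_j+B/\tau\le3\epsilon_j$.

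Models with the same output have value functions within $6\epsilon_j$ of each other. Choose one of these value functions for each output, and let $V_{(j)}$ denote the one chosen for $V$. Let $\cG_0$ consist of the functions $r+V_{(0)}(s)$, and let $\cG_j$ consist of the differences $V_{(j)}-V_{(j-1)}$. These sets have the stated properties.

Take weights as in \eqref{eq:noise}. For $\chi\in\cG_j$, let $\chi_l$ be $\chi(r_{l,h},s_{l,h+1})$ minus its conditional mean under $M_\star$. Hoeffding's lemma and the exponential supermartingale give
\[
\Prob\Big(\Big|\sum_lW_{l,h}\chi_l\Big|>x\norm\chi_\infty\sqrt w\ \Big|\ M_\star,\cF_{l_0-1}\Big)\le2e^{-x^2/2}.
\]
Take $x=C2^j\sqrt\iota$ and a union bound. With probability at least $1-2^{-6}$, each of the $j_0+1$ levels contributes at most $CB\sqrt{\iota w}$. The remainder contributes at most $CB\tau^{-1/2}\sum_l|W_{l,h}|\le CB\sqrt w$.
\end{proof}

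The following is a finite form of the little Grothendieck theorem (see \cite{pisier}). We include the classical proof.

\begin{lemma}\label{lem:factor}
Fix $M$ and $h$, and let $p_y$ be the density of $P_{M,h}(y)$. For every $\Lambda\ge1$ there is a function $\lambda:\cS\to[0,\bar p]$ such that
\[
\int\lambda\,d\mu\le\sqrt2\,u^2\Lambda,\qquad\int(p_y-\lambda)_+\,d\mu\le\frac1{2\Lambda}\quad\text{for all }y\in\cY .
\]
\end{lemma}

\begin{proof}
Choose a probability vector $\alpha$ on $\cY$ that maximizes $\int w\,d\mu$, where $w=(\sum_y\alpha_yp_y^2)^{1/2}$. For real numbers $a_y$,
\begin{equation}\label{eq:l1}
\int\Big|\sum_ya_yp_y\Big|d\mu=\sup_{\norm V_\infty\le1}\sum_ya_yP_{M,h}V(y)\le u\Big\lVert\sum_ya_y\phi(y)\Big\rVert_k .
\end{equation}
Take $a_y=\pm\sqrt{\alpha_y}$ with independent uniform signs. Khintchine's inequality gives $\int w\,d\mu\le\sqrt2u$. Maximality of $\alpha$ gives, for every $y$ and $\eta>0$,
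\[
\int\frac{\sqrt{w^2+\eta p_y^2}-w}{\eta}\,d\mu\le\frac{\sqrt{1+\eta}-1}\eta\int w\,d\mu .
\]
By Fatou's lemma as $\eta\to0$, we get $\int p_y^2/w\,d\mu\le\int w\,d\mu\le\sqrt2u$, where $0/0=0$. Put $\lambda=\min\{u\Lambda w,\bar p\}$. Then $(p_y-\lambda)_+=(p_y-u\Lambda w)_+\le p_y^2/(4u\Lambda w)$, and both claims follow.
\end{proof}

For a process $(\zeta_l)_{l\le\tau}$ write $\hat\zeta=\max_l\zeta_l$. The next proof uses the standard exponential tail argument for increasing processes \cite{garsia}.

\begin{lemma}\label{lem:max}
Let $(\zeta_l(y))_{l\le\tau}$, $y\in\cY$, be nonnegative martingales for a common filtration, with $\zeta_l:=\sum_y\zeta_l(y)\le1$. For an integer $J\ge1$ put $\Lambda=4J(1+\ln\cN)$. Then
\[
\E\Big(\sum_y\hat\zeta(y)-\Lambda\hat\zeta\Big)_+\le\cN(J+2)2^{-J}.
\]
\end{lemma}

\begin{proof}
Fix $b>0$ and put $a=b(1+\ln\cN)$. Let $\theta$ be the first $l$ with $\zeta_l>b$, or $\infty$ if there is none. Put $Z_l=\sum_y\max\{\zeta_j(y):j\le l,\ j<\theta\}$, where an empty maximum is $0$. Let $S$ be a stopping time. On $\{S<\theta\}$,
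\[
Z_\tau-Z_{S-1}\le\sum_y\min\Big\{b,\max_{j\ge S}\zeta_j(y)\Big\}.
\]
Given the past at time $S$, Doob's inequality bounds the probability of $\max_{j\ge S}\zeta_j(y)\ge x$ by $\zeta_S(y)/x$. So the right side has conditional mean at most $\sum_y\big(b/\cN+\zeta_S(y)\ln\cN\big)\le a$.

Let $S$ be the first time at which $Z_l>2ia$. If it exists, it precedes $\theta$. Markov's inequality then gives $\Prob(Z_\tau>2(i+1)a)\le\frac12\Prob(Z_\tau>2ia)$. Hence $\Prob(Z_\tau>2Ja)\le2^{-J}$.

Apply this with $b=1,\frac12,\dots,2^{-J}$. Outside an event of probability $(J+1)2^{-J}$, the bound $Z_\tau\le2Ja$ holds for all these $b$. If $\hat\zeta>2^{-J}$, one of them lies in $[\hat\zeta,2\hat\zeta]$, and it yields $\sum_y\hat\zeta(y)\le\Lambda\hat\zeta$. If $\hat\zeta\le2^{-J}$, the sum is at most $\cN2^{-J}$. On the exceptional event it is at most $\cN$.
\end{proof}

Lemma~\ref{lem:max} says that each decision multiplies the drift by at most $\Lambda$, which alone would give $\Lambda^H$. Lemma~\ref{lem:factor} stops this growth, because all but a fraction $1/(2\Lambda)$ of each transition is dominated by a measure that does not depend on the current pair.

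\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as:op}, the sure events have drift at most $Cu^2\iota^7$.
\end{lemma}

\begin{proof}
Fix $h$ and functions $G_l$ as in \eqref{eq:drift}. Let $t=\lceil\log_2\tau\rceil$. Choose $J\le C\iota^2$ with $\cN(J+2)2^{-J}\le(\bar p\cN)^{-t}$, and let $\Lambda=4J(1+\ln\cN)\le C\iota^3$. Call $\{j\ge1:h-t<j\le h\}$ the window. Since $M_l$ and $M_\star$ are conditionally independent, we must bound the expectation of
\begin{equation}\label{eq:target}
\sum_l\int\E_{M_\star,\pi_M}\big[G_l([z_h])\big]\,\Phi_l(dM),
\end{equation}
where the inner expectation is over a fresh trajectory. We bound \eqref{eq:target} for each realization of $M_\star$ and the history.

\emph{Splitting the transitions.} For $j\ge2$ in the window, draw $s_j$ from the transition law at $[z_{j-1}]$ in place of $z_{j-1}$. The argument for \eqref{eq:l1} shows that this changes each transition by at most $u/\tau$ in total variation. It therefore changes \eqref{eq:target} by at most $tu$.

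Let $p_j(\cdot\mid y)$ be the density of $s_j$ when $[z_{j-1}]=y$, and let $\lambda_j$ be the function given by Lemma~\ref{lem:factor}. Write
\[
p_j(\cdot\mid y)=\min\{p_j(\cdot\mid y),\lambda_j\}+\rho_j(\cdot\mid y),\qquad\int\rho_j(s\mid y)\,\mu(ds)\le\frac1{2\Lambda}.
\]
View this as a mixture, and call $s_j$ \emph{ordinary} if it comes from the first component. The initial state is always ordinary, with $\lambda_1$ its density. The window contains no ordinary state with probability at most $2^{-t}\le1/\tau$. Such trajectories contribute at most $1$ to \eqref{eq:target}.

\emph{The last ordinary state.} Fix $i$ in the window, and consider trajectories whose last ordinary state up to period $h$ is $s_i$. For a path $x_j=(s_i,y_i,\dots,s_j,y_j)$ put
\[
\zeta_l(x_j)=\Phi_l\big\{M:\ [s_e,\pi_M(s_e,e)]=y_e\text{ for }e=i,\dots,j\big\},
\]
with $\zeta_l(x_{i-1})=1$ for the empty path. For each fixed path this is a martingale in $l$. Define
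\[
Y_j=\sum_{y_i,\dots,y_j}\int\lambda_i(s_i)\prod_{e=i+1}^j\rho_e(s_e\mid y_{e-1})\;\hat\zeta(x_j)\;\mu(ds_i)\cdots\mu(ds_j).
\]
Bound the ordinary component at period $i$ by $\lambda_i$, and integrate out the earlier periods. The trajectories under consideration then contribute to \eqref{eq:target} at most the expression $Y_h$ with $\sum_l\zeta_l(x_h)G_l(y_h)$ in place of $\hat\zeta(x_h)$. Since $\sum_lG_l(y_h)\le1$, they contribute at most $Y_h$.

\emph{Recursion.} For fixed $x_{j-1}$ and $s_j$, the martingales $\zeta_l(x_{j-1},s_j,y)$ sum over $y$ to $\zeta_l(x_{j-1})$. By Lemma~\ref{lem:max},
\[
\sum_y\hat\zeta(x_{j-1},s_j,y)\le\Lambda\hat\zeta(x_{j-1})+\Delta(x_{j-1},s_j),
\]
where $\Delta\ge0$ and $\E\Delta(x_{j-1},s_j)\le(\bar p\cN)^{-t}$. The product of densities in $Y_j$ depends on $M_\star$, but it never exceeds $\bar p^{\,t}$. Put
\[
\Delta_j=\bar p^{\,t}\sum_{y_i,\dots,y_{j-1}}\int\Delta(x_{j-1},s_j)\,\mu(ds_i)\cdots\mu(ds_j),
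\]
so that $\E\Delta_j\le1$. Summing over $y_j$ and then integrating over $s_j$ gives
\[
Y_i\le\sqrt2u^2\Lambda^2+\Delta_i,\qquad Y_j\le\tfrac12Y_{j-1}+\Delta_j\quad(j>i).
\]
Thus $Y_h\le\sqrt2u^2\Lambda^2+\sum_j2^{j-h}\Delta_j$. There are at most $t$ choices of $i$, so \eqref{eq:target} has expectation at most $tu+1+t(\sqrt2u^2\Lambda^2+2)\le Cu^2\iota^7$.
\end{proof}

\begin{theorem}[Bayes regret under kernelized transition operators]\label{thm:op}
Under Assumption~\ref{as:op}, for every prior, PSRL satisfies
\[
\E[\cR(T)]\le Cu^2H^2\sqrt{(1+\gamma_\tau)\,\tau}\;\ln^6(\tau\cN\bar p).
\]
\end{theorem}

\begin{proof}
The summand in \eqref{eq:dec2} is $(f_{M_l,V}-f_{M_\star,V})(z_{l,h})$ with $V=V^{M_l}_{h+1}\in\cV$. For each $h$, apply Lemma~\ref{lem:main} to problem \eqref{eq:reg}. Lemma~\ref{lem:chain} gives $\beta\le CuH\iota^{3/2}$, and Lemma~\ref{lem:drift} gives $D\le Cu^2\iota^7$. Summing over $h$ proves the theorem.
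\end{proof}

\subsection{Interpretation of the Bound}

No algorithm has a better guarantee in terms of $H$, $\gamma_\tau$ and $\tau$, apart from logarithmic factors.

\begin{proposition}\label{prop:lower}
Let $H\ge2$ and $\ln(1+\tau)\le\Gamma\le\tau/(16H^2)$. There are a kernel with $\gamma_\tau\le2\Gamma$ and $\cN\le8\tau$, and a prior satisfying Assumption~\ref{as:op} with $u=3$ and $\bar p=2$, for which every algorithm has Bayes regret at least $\frac3{16}H(H-1)\sqrt{\Gamma\tau}$.
\end{proposition}

\begin{proof}
Let $\cS=\{0,1\}$, $\cA=[4\tau]$ and $\epsilon=\sqrt{\Gamma/\tau}\le1/(4H)$. Episodes start in state $0$, the reward is the known function $r^0_h(s,a)=s$, and state $1$ is absorbing. At period $h$, one action $a_h^\star$ moves state $0$ to state $1$ with probability $\epsilon$, and all other actions leave it unchanged. The $a^\star_h$ are independent and uniform. Take $k(z,z')=\frac12\one\{s=s'\}+\epsilon^2\one\{z=z'\}$. Then
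\[
P_{M,h}V(z)=V(s)+\epsilon\,(V(1)-V(0))\,\one\{z=(0,a_h^\star)\}
\]
has squared norm at most $8\norm V_\infty^2$. Information gain is subadditive in the kernel, so $\gamma_\tau\le\ln(1+\tau)+\tau\epsilon^2/2\le2\Gamma$.

Until $a^\star_h$ is played in state $0$ at period $h$, the observations agree with those from an MDP that has no special action at that period. Hence it is ever so played with probability at most $1/4$. Each episode leaves state $0$ with probability at most $H\epsilon\le1/4$. So for each $l$ and $h$, with probability at least $1/2$, the agent is in state $0$ and plays another action. That action has optimality gap $\epsilon\big(V^{M_\star}_{h+1}(1)-V^{M_\star}_{h+1}(0)\big)\ge\frac34\epsilon(H-h)$. The expected regret is the expected sum of the gaps, and the claim follows.
\end{proof}

This example also satisfies Vakili's condition with $u=4$. For a fixed initial law, Theorem~\ref{thm:op} and Proposition~\ref{prop:lower} therefore answer the Bayesian form of the question in \cite{vakili24}. In the worst case over kernels and priors the rate is $\tilde\Theta(H^2\sqrt{\gamma_\tau\tau})$, and PSRL attains it. A particular kernel may admit a smaller rate, as Sobolev kernels do. The Appendix shows that PSRL attains the Sobolev rate too.

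\section{CONCLUSIONS}

The additional factor $\sqrt{\gamma_T}$ in earlier guarantees for kernelized PSRL came from the analysis. Because the algorithm never uses the kernel, our bounds hold simultaneously for all kernels for which the prior meets the assumptions.

Exact planning is often intractable, a concern raised in \cite{cg19b}. The proof of Theorem~\ref{thm:mean} in case (i) never uses the optimality of $\pi_M$. If PSRL calls any fixed planner $M\mapsto\pi_M$, the same bound holds for its regret against the policy that this planner would return for $M_\star$.

Our guarantees average over the prior, and we make no claim about regret in each individual MDP. Theorem~\ref{thm:mean} needs a regularity condition on the noise that \cite{cg19b} does not impose. We also leave open whether Theorems~\ref{thm:mean} and~\ref{thm:op} extend to arbitrary sequences of initial states. For adaptively chosen ones, Jin's lower bound for linear contextual bandits \cite{jin} suggests that they do not.

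\section*{APPENDIX}
\setcounter{subsection}{0}

Let $\cS=[0,1]^m$, $\cA=[0,1]^n$ and $d=m+n$. Let $\cH_k$ be the Sobolev space of order $\nu+d/2$, $\nu>0$, with an equivalent norm, as it is for a Mat\'ern kernel. Rewards are as in Assumption~\ref{as:op}, and the Lebesgue transition densities satisfy $\norm{p_{M,h}(s'\mid\cdot)}_k\le u$ for all $s'$. The initial state $s_{l,1}$ may now be any function of the history and of independent randomness. Equations \eqref{eq:ps}--\eqref{eq:dec2} and the decomposition in Lemma~\ref{lem:chain} remain valid, with $B=uH$. Here $C$ may depend on $k,m,n,\nu$. In particular $\ln\cN\le C\ln\tau$, since the features are H\"older continuous.

\subsection{Local Error of Posterior Samples}

For a cube $Q\subset\cZ$, let $e_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree less than $\nu+d/2$. This is a seminorm in $g$. We use two known facts.

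First, the Bramble--Hilbert lemma \cite{dupont}, with Sobolev embedding and scaling, gives $e_Q(g)\le C\ell^\nu|g|_{H^{\nu+d/2}(Q)}$ for a cube of side $\ell$. Summing over the partition of $\cZ$ into dyadic cubes of side $\ell$,
\begin{equation}\label{eq:bh}
\sum_Qe_Q(g)^2\le C\ell^{2\nu}\norm g_k^2 .
\end{equation}

Second, let $\psi_t$ be predictable vectors, let $\eta_t$ be conditionally centered and $R$-sub-Gaussian, and put $S_l=I+\sum_{t<l}\psi_t\psi_t^\top$. By \cite[Theorem 1]{aps}, with probability at least $1-\delta$, for all $l$,
\begin{equation}\label{eq:sn}
\Big\lVert\sum_{t<l}\psi_t\eta_t\Big\rVert^2_{S_l^{-1}}\le2R^2\ln\big(\det(S_l)^{1/2}/\delta\big).
\end{equation}

Define
\[
\vartheta=\max\Big\{\frac{\nu+n}{2\nu+n},\ \frac{\nu+n+3m/2}{2\nu+n+2m}\Big\},\qquad\epsilon=\tau^{\vartheta-1},\qquad\ell_0=\epsilon^{2/(2\nu+m)} .
\]
The two terms of the maximum give, respectively,
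\begin{equation}\label{eq:eps}
\epsilon^{-n/\nu}\le\tau\epsilon^2,\qquad\ell_0^{-d}\le\tau\epsilon^2 .
\end{equation}
Fix $h$. Write $z_l=z_{l,h}$ and, in the notation of \eqref{eq:reg}, $g_l=f_{M_l,V}-f_{M_\star,V}$ with $V=V^{M_l}_{h+1}$.

\begin{lemma}\label{lem:local}
Fix a dyadic side length $\ell\in[\epsilon^{1/\nu}/2,1]$, and let $Q_l$ be the dyadic cube of side $\ell$ containing $z_l$. Let $\mathcal L$ be a random set of episodes such that $\{Q_l:l\in\mathcal L\}$ always has at most $C\tau\epsilon^2$ elements, and $\E\sum_{l\in\mathcal L}e_{Q_l}(g_l)^2\le CuB^2\tau\epsilon^2$. Then $\E\sum_{l\in\mathcal L}|g_l(z_l)|\le C\sqrt u\,B\tau\epsilon\ln^2\tau$.
\end{lemma}

\begin{proof}
For a cube $Q$ of side $\ell$, let $\psi(z)$ list the monomials of degree less than $\nu+d/2$, in coordinates that map $Q$ to the unit cube. Scale $\psi$ by a constant so that $\norm\psi\le1$ on $Q$, and set it to zero outside $Q$. Put $\psi_t=\psi(z_t)$ and define $S_l$ as above. Every real vector $a$ satisfies
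\begin{equation}\label{eq:proj}
\Big\lVert\sum_{t<l}a_t\psi_t\Big\rVert_{S_l^{-1}}\le\norm a_2 .
\end{equation}
Apply \eqref{eq:sn} to every cube and every centered member of every $\cG_j$, and apply \eqref{eq:proj} to the remainder in Lemma~\ref{lem:chain}. There are polynomially many cubes in $\tau$. So with probability at least $1-1/\tau$, for all $Q$, $l$ and $V\in\cV$,
\[
\Big\lVert\sum_{t<l}\psi_t\,\xi^{M_\star}_{t,h}(V)\Big\rVert_{S_l^{-1}}\le\beta':=CB\ln^{3/2}\tau .
\]
By \eqref{eq:ps}, for each $l$ the same bound holds for $M_l$ with the same probability. The exceptional events contribute at most $4B$ to the expected sum.

Outside them, $\norm{\sum_{t<l}\psi_tg_l(z_t)}_{S_l^{-1}}\le2\beta'$. Take $Q=Q_l$ and let $\psi^\top\theta$ be a best polynomial approximation of $g_l$ on $Q$. It is bounded by $4B$, so $\norm\theta\le CB$. Let $n_l$ count the earlier visits to $Q$, and put $x_l=\norm{\psi_l}_{S_l^{-1}}$. From $S_l\theta=\theta+\sum_{t<l}\psi_t\psi_t^\top\theta$ and \eqref{eq:proj}, we get $\norm\theta_{S_l}\le C\beta'+\sqrt{n_l}\,e_Q(g_l)$. Hence
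\[
|g_l(z_l)|\le C\beta'x_l+(1+x_l\sqrt{n_l})\,e_{Q_l}(g_l).
\]
The determinant bound used in Lemma~\ref{lem:dim} shows that $x_l^2$ sums to at most $C\ln\tau$ over the visits to any one cube. Therefore $\sum_{l\in\mathcal L}x_l^2\le C\tau\epsilon^2\ln\tau$ and $\sum_l(1+x_l\sqrt{n_l})^2\le C\tau\ln\tau$. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Regret Bound for Sobolev Kernels}

\begin{theorem}[Bayes regret for Sobolev kernels]\label{thm:sob}
In the setting of this Appendix, for every prior, PSRL satisfies $\E[\cR(T)]\le Cu^{3/2}H^2\,\tau^\vartheta\ln^3\tau$.
\end{theorem}

The exponent $\vartheta$ is the one that \cite{hu} proves to be minimax for this class.

\begin{proof}
By \eqref{eq:dec2}, it suffices to show $\E\sum_l|g_l(z_l)|\le C\sqrt uB\tau\epsilon\ln^3\tau$ for each $h$.

\emph{Periods $h\ge2$.} Take a dyadic $\ell\in[\ell_0,2\ell_0)$ and $\mathcal L=[\tau]$. By \eqref{eq:eps} there are at most $\tau\epsilon^2$ cubes. Transition densities are at most $u$. So given $M_\star$ and $M_l$, the pair $z_l$ falls in any one cube with probability at most $u\ell^m$. By \eqref{eq:bh}, $\E\,e_{Q_l}(g_l)^2\le CuB^2\ell^{2\nu+m}\le CuB^2\epsilon^2$. Lemma~\ref{lem:local} applies.

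\emph{Period $h=1$.} Put $t_\ell=\tau\epsilon^2\ell^{-2\nu}$. In episode $l$, select the largest dyadic cube $U_l\subset\cS$ that contains $s_{l,1}$ and contains at most $t_\ell$ of the states $s_{1,1},\dots,s_{l,1}$, where $\ell$ is its side. Since $t_\ell\ge\tau$ when $\ell\le\epsilon^{1/\nu}$, the selected side exceeds $\epsilon^{1/\nu}/2$. Thus at most $C\ln\tau$ sides occur. Fix one, $\ell$, and let $\mathcal L$ be the set of episodes that select it. It remains to check the two hypotheses of Lemma~\ref{lem:local}.

The parent of a selected cube, if there is one, contains more than $t_{2\ell}$ initial states. So at most $C\ell^{2\nu}\epsilon^{-2}$ cubes of side $\ell$ are ever selected, and
\[
|\{Q_l:l\in\mathcal L\}|\le\min\big\{C\ell^{2\nu-n}\epsilon^{-2},\ \ell^{-d}\big\}.
\]
If $n\ge2\nu$, the first term is at most $C\epsilon^{-n/\nu}$. If $n<2\nu$, the first term is at most $C\ell_0^{-d}$ for $\ell\le\ell_0$, and the second is at most $\ell_0^{-d}$ for $\ell\ge\ell_0$. In every case \eqref{eq:eps} gives the first hypothesis.

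For a dyadic cube $U\subset\cS$ of side $\ell$, put
\[
b_U(M)=\max_{Q\subset U\times\cA}\Big\{e_Q(\overline R_{M,1}-r^0_1)+H\int e_Q\big(p_{M,1}(s'\mid\cdot)\big)\,ds'\Big\},
\]
where $Q$ ranges over dyadic cubes of side $\ell$. By \eqref{eq:bh} and Jensen's inequality, $\sum_Ub_U(M)^2\le CB^2\ell^{2\nu}$. For $l\in\mathcal L$ we have $e_{Q_l}(g_l)\le b_{U_l}(M_l)+b_{U_l}(M_\star)$. The cube $U_l$ is determined by $\cF_{l-1}$ and $s_{l,1}$, and each cube of side $\ell$ is selected at most $t_\ell$ times. So \eqref{eq:ps} gives
\[
\E\sum_{l\in\mathcal L}e_{Q_l}(g_l)^2\le4\,\E\sum_{l\in\mathcal L}b_{U_l}(M_\star)^2\le Ct_\ell B^2\ell^{2\nu}=CB^2\tau\epsilon^2 ,
\]
which is the second hypothesis.
\end{proof}

\end{document}
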